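# Dynamic programming by means of local infima

Claude

*Autonomous unpublished manuscript*

*Evstigneev proved that a finite-horizon stochastic optimization problem has a solution, and that its solutions are characterized by Bellman's equations, provided that the decisions lie in a Polish space, the cost is jointly measurable with compact level sets and an integrable lower bound, and some program has finite expected cost. A short proof is given under the same assumptions. One explicit formula produces the conditional expectations in Bellman's recursion and shows that they have compact level sets and measurable minima. The construction and the proofs use only elementary metric topology and ordinary conditional expectations. The uniqueness built into Evstigneev's definition of the Bellman functions serves only to identify the functions constructed here with his.*

**1.1.** Consider a probability space $(\Omega,\mathcal F,P)$, σ-algebras $\mathcal F_1\subset\dots\subset\mathcal F_n\subset\mathcal F$, a nonempty Polish space $X$ and a cost $\varphi:X^n\times\Omega\to(-\infty,+\infty]$. No σ-algebra is assumed complete. A *program* is a sequence $\xi=(\xi_1,\dots,\xi_n)$ in which $\xi_t:\Omega\to X$ is $\mathcal F_t$-measurable. The problem is:

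**(I)** Find an *optimal* program, that is, one with the least value of
$$\Phi(\xi)=E\varphi(\xi_1(\omega),\dots,\xi_n(\omega),\omega).$$

Rockafellar and Wets [9] treated the convex case, and Evstigneev [4] solved (I) by dynamic programming without convexity. The difficulty is to show that measurability and compactness of level sets survive each step of the recursion. In [4] this is done with the projection theorem, universal completions, Castaing's representation of multivalued mappings, and quoted results on the existence and semicontinuity of regular conditional expectations (for these see [3]). Compactness then requires a further argument with selectors.

Pennanen, Perkkiö and Rásonyi [8] gave a short treatment for Euclidean decisions under a weaker growth condition. It takes conditional expectations of integrands from [1], and measurable minima and minimizers from [10]. In [7, §2.1] such conditional expectations are constructed, again on Euclidean spaces, by truncation and Lipschitz regularization. Jamneshan, Kupper and Zapata [5] avoid selection theorems by working in conditional metric spaces, but their main theorem assumes conditional compactness of the control sets at every stage.

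We replace this machinery by one construction. Take the infimum of the cost over each of countably many open sets, pass to a least measurable majorant, and condition it in the ordinary way. The supremum of the results over the sets containing a given point is the regular conditional expectation at that point. Because majorants are used, the infima need not be known to be measurable, and so the projection theorem is not needed. Because the open sets include exteriors of finite unions of balls, a single argument gives both compact level sets and measurable minima.

The simplification lies in this construction (Theorem 3); the devices around it are known. Describing an integrand by its infima over sets is the "scalarization" of [6] and [10, Chapter 14]. Least measurable majorants come from the theory of outer integrals [11, §1.2]. Lemma 2 uses the classical successive narrowing of a compact set (see [12] for the history of selection arguments). The chain of inequalities proving Theorem 1 is the one in [8, Theorem 4]. All of these steps are proved below.

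**1.2.** Throughout, $Y$ and $Z$ are nonempty Polish spaces, $\mathcal B_Z$ is the Borel σ-algebra of $Z$, and $\mathcal G$ is a sub-σ-algebra of $\mathcal F$. We abbreviate $(x_1,\dots,x_t)$ to $x^t$ and $f(\alpha(\omega),\omega)$ to $f(\alpha)$. The space $X^0$ is a single point.

As in [4], $\mathfrak B(Z,\mathcal G)$ consists of the functions indistinguishable¹ from some $f:Z\times\Omega\to(-\infty,+\infty]$ such that

(i) $f$ is $\mathcal B_Z\otimes\mathcal G$-measurable;

(ii) $f(z,\omega)\ge q(\omega)$ for some integrable $q:\Omega\to\mathbb R$;

(iii) all the level sets $\{z:f(z,\omega)\le c\}$, $c\in\mathbb R$, $\omega\in\Omega$, are compact.

By (iii), $f(\cdot,\omega)$ is lower semicontinuous and attains its infimum on every nonempty closed set.

**Assumptions.** (A) $\varphi\in\mathfrak B(X^n,\mathcal F)$. (B) $\Phi(\xi^*)<\infty$ for some program $\xi^*$.

A function $g$ with properties (i) and (ii), or one indistinguishable from such a function, is a *regular conditional expectation* $E^r(f\mid\mathcal G)$ of $f$ if
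$$g(\alpha)=E(f(\alpha)\mid\mathcal G)\quad\text{a.s. for every }\mathcal G\text{-measurable }\alpha:\Omega\to Z.\tag{1}$$
The *Bellman functions* are given by $\psi_{n+1}=\varphi$ and, for $t=n,\dots,1$,
$$\varphi_t=E^r(\psi_{t+1}\mid\mathcal F_t),\qquad \psi_t(x^{t-1},\omega)=\inf_{x\in X}\varphi_t(x^{t-1},x,\omega).\tag{2}$$

We do not assume that these functions exist. They are constructed in 3.2, with $\varphi_t\in\mathfrak B(X^t,\mathcal F_t)$ and $\psi_t\in\mathfrak B(X^{t-1},\mathcal F_t)$. The definition in [4] includes the fact that (1) determines $g$ up to indistinguishability, so it is enough to work with the versions we construct. We return to this point in 3.3.

The two main theorems of [4], both under (A) and (B), are as follows.

**Theorem 1.** *The optimal programs are exactly the programs $\xi$ that satisfy, for $t=1,\dots,n$,*
$$\varphi_t(\xi^t)=\psi_t(\xi^{t-1})\quad\text{a.s.}\tag{3}$$

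**Theorem 2.** *Let $1\le t\le n$, and let $\xi_i:\Omega\to X$ be $\mathcal F_i$-measurable for each $i<t$. Then (3) has an $\mathcal F_t$-measurable solution $\xi_t$.*

Hence an optimal program exists, and one is obtained by solving (3) for $t=1,\dots,n$ in turn.

¹ Two functions of $(z,\omega)$ are *indistinguishable* if they agree for all $z$ whenever $\omega$ lies outside one null set in $\mathcal F$.

**2.1.** This section deals with minimization and makes no use of null sets. For $A\subset Z$ write
$$f[A](\omega)=\inf_{z\in A}f(z,\omega),\qquad \inf\emptyset=+\infty .$$
Let $\mathfrak N(Z,\mathcal G)$ be the class of functions satisfying (ii), (iii) and

(i′) $f[F]$ is $\mathcal G$-measurable for every closed $F\subset Z$.

**Lemma 1.** (a) *Every $f\in\mathfrak N(Z,\mathcal G)$ satisfies* (i). *Thus $\mathfrak N(Z,\mathcal G)\subset\mathfrak B(Z,\mathcal G)$.*

(b) *If $f\in\mathfrak N(Y\times X,\mathcal G)$ and $F\subset X$ is closed, then $f_F(y,\omega)=\inf_{x\in F}f(y,x,\omega)$ belongs to $\mathfrak N(Y,\mathcal G)$.*

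*Proof.* (a) Let $B$ run through a countable base of $Z$. By lower semicontinuity,
$$\{(z,\omega):f(z,\omega)>c\}=\bigcup_B B\times\{\omega: f[\operatorname{cl}B](\omega)>c\}.\tag{4}$$

(b) Property (ii) is inherited, and (i′) holds because $f_F[C]=f[C\times F]$. Since finite infima are attained, for each $\omega$ the set $\{f_F\le c\}$ is the projection to $Y$ of the compact set $\{f\le c\}\cap(Y\times F)$. This gives (iii). ∎

**2.2.** For functions in this class, a measurable minimizer can be found directly.

**Lemma 2.** *If $f\in\mathfrak N(Y\times X,\mathcal G)$ and $\alpha:\Omega\to Y$ is $\mathcal G$-measurable, then $f(\alpha,\eta)=f_X(\alpha)$ everywhere for some $\mathcal G$-measurable $\eta:\Omega\to X$.*

*Proof.* By Lemma 1, $f_F(\alpha)$ is $\mathcal G$-measurable for every closed $F\subset X$. On the event $\{f_X(\alpha)=\infty\}$ let $\eta$ be constant. For the rest of the proof we work on the complementary event. There the set $M(\omega)$ of minimizers of $f(\alpha(\omega),\cdot,\omega)$ is nonempty and compact, and for closed $F$,
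$$\{M\cap F\ne\emptyset\}=\{f_F(\alpha)=f_X(\alpha)\}\in\mathcal G.\tag{5}$$

Let $F_1,F_2,\dots$ be the complements of the sets in a countable base of $X$. Starting from $M_0=M$, put
$$\Gamma_k=\{M_{k-1}\cap F_k\neq\emptyset\},\qquad M_k=\begin{cases}M_{k-1}\cap F_k&\text{on }\Gamma_k,\\ M_{k-1}&\text{off }\Gamma_k.\end{cases}$$
On each cell of the finite partition generated by $\Gamma_1,\dots,\Gamma_{k-1}$, the set $M_{k-1}$ is the intersection of $M$ with a fixed closed set. Hence $\Gamma_k\in\mathcal G$, by (5) and induction.

The nonempty compact sets $M_k(\omega)$ decrease, so they have a common point $\eta(\omega)$. By construction $\{\eta\in F_k\}=\Gamma_k$. The sets $F_k$ generate $\mathcal B_X$, and so $\eta$ is $\mathcal G$-measurable. ∎

**3.1.** We come to the central step.

**Theorem 3.** *For every $f\in\mathfrak B(Z,\mathcal F)$ and every σ-algebra $\mathcal G\subset\mathcal F$, some $g\in\mathfrak N(Z,\mathcal G)$ satisfies (1).*

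*Proof.* We may suppose that $f$ itself satisfies (i)–(iii) relative to $\mathcal F$. We may also suppose that $f\ge0$: subtract $q$ from $f$, and at the end add a finite version of $E(q\mid\mathcal G)$ to $g$.

*Construction.* Fix a complete metric $\rho$ on $Z$ and a dense sequence $s_1,s_2,\dots$. Let $\mathcal U$ be the countable family consisting of $Z$ and the open sets
$$B_{mj}=\{z:\rho(z,s_j)<1/m\},\qquad D_{mj}=\{z:\rho(z,s_i)>1/m\text{ for all }i\le j\}\qquad(m,j\ge1).$$

For $U\in\mathcal U$, consider the $\mathcal F$-measurable functions $b:\Omega\to[0,\infty]$ with $b\ge f[U]$ everywhere. One of them, $b_U$, minimizes $E\arctan b$; it is the pointwise infimum of a minimizing sequence. For every measurable $\alpha:\Omega\to Z$,
$$b_U\le f(\alpha)\quad\text{a.s. on }\{\alpha\in U\}.\tag{6}$$
Otherwise, replacing $b_U$ by $\min(b_U,f(\alpha))$ on this event would contradict minimality.

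Let $a_U\ge0$ be a $\mathcal G$-measurable version of $E(b_U\mid\mathcal G)$. For fixed $m$, any compact set is disjoint from $D_{mj}$ when $j$ is large. So (iii) gives $b_{D_{mj}}\ge f[D_{mj}]\to\infty$ as $j\to\infty$. By the conditional Fatou lemma,
$$\lim_{j\to\infty}a_{D_{mj}}=\infty\quad\text{for all }m\tag{7}$$
outside a null set in $\mathcal G$. On that set redefine every $a_U$ to be $+\infty$, so that (7) holds everywhere. Now put
$$g(z,\omega)=\sup\{a_U(\omega):\ z\in U\in\mathcal U\}.\tag{8}$$

*The function $g$ satisfies (1).* Let $\alpha$ be $\mathcal G$-measurable. Conditioning (6) gives $a_U\le E(f(\alpha)\mid\mathcal G)$ a.s. on $\{\alpha\in U\}$. Since $\mathcal U$ is countable, $g(\alpha)\le E(f(\alpha)\mid\mathcal G)$ a.s.

For the opposite inequality, let $V_m(\omega)$ be the first of the balls $B_{m1},B_{m2},\dots$ that contains $\alpha(\omega)$. Its index is $\mathcal G$-measurable, so
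$$E(b_{V_m}\mid\mathcal G)=a_{V_m}\le g(\alpha)\quad\text{a.s.}$$
By lower semicontinuity, $f(\alpha)\le\liminf_m f[V_m]\le\liminf_m b_{V_m}$. The conditional Fatou lemma now gives $E(f(\alpha)\mid\mathcal G)\le g(\alpha)$ a.s.

*The function $g$ belongs to $\mathfrak N(Z,\mathcal G)$.* Enumerate $\mathcal U$ as $U_1=Z,U_2,\dots$ and put
$$g_k(z,\omega)=\max\{a_{U_i}(\omega):\ i\le k,\ z\in U_i\},$$
so that $0\le g_k\le g$. Fix $\omega$ and $c\in\mathbb R$. We claim:

$(*)$ *If $g_k(z_k)\le c$ for all $k$, then the sequence $(z_k)$ has a cluster point $z$ with $g(z)\le c$.*

Indeed, a set $U_i$ with $a_{U_i}>c$ contains no $z_k$ with $k\ge i$. By (7), for each $m$ some $D_{mj}$ is such a set. Hence finitely many closed balls of radius $1/m$ cover the sequence. It is therefore totally bounded and has a cluster point $z$. This point lies in none of the open sets $U_i$ with $a_{U_i}>c$, which means that $g(z)\le c$.

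Applied to sequences in $\{g\le c\}$, the claim shows that this set is compact. Thus $g$ satisfies (iii).

Next let $F$ be closed. If $\sup_k g_k[F]<c$, choose $z_k\in F$ with $g_k(z_k)\le c$. Then $(*)$ gives $g[F]\le c$. Consequently, for every $\omega$,
$$g[F]=\sup_k g_k[F].$$
As $z$ ranges over $F$, only finitely many different functions $g_k(z,\cdot)$ occur, and each is $\mathcal G$-measurable. So $g_k[F]$ is $\mathcal G$-measurable, and (i′) follows. ∎

**3.2.** Starting from (A), apply Theorem 3 and Lemma 1 alternately for $t=n,\dots,1$. This produces functions satisfying (2), with
$$\varphi_t\in\mathfrak N(X^t,\mathcal F_t),\qquad\psi_t\in\mathfrak N(X^{t-1},\mathcal F_t).\tag{9}$$
By Lemma 1(a) they are jointly measurable and lie in the corresponding classes $\mathfrak B$. By (ii), all the expectations below exist in $(-\infty,+\infty]$.

*Proof of Theorem 1.* For any program $\xi$ and $t=1,\dots,n$, relations (1) and (2) give
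$$E\psi_{t+1}(\xi^t)=E\varphi_t(\xi^t)\ge E\psi_t(\xi^{t-1}).\tag{10}$$
Hence $\Phi(\xi)\ge E\psi_1$, with equality if (3) holds for all $t$. So every program satisfying (3) is optimal.

Lemma 2, applied successively to $\varphi_1,\dots,\varphi_n$, provides such a program. Therefore $\min\Phi=E\psi_1$, and this number is finite by (B). If $\xi$ is any optimal program, all the terms in (10) must then equal this finite number. Since $\varphi_t(\xi^t)\ge\psi_t(\xi^{t-1})$ pointwise, (3) follows. ∎

*Proof of Theorem 2.* By (9), Lemma 2 applies with $Y=X^{t-1}$, $\mathcal G=\mathcal F_t$, $f=\varphi_t$ and $\alpha=\xi^{t-1}$. Take $\xi_t=\eta$. ∎

**3.3.** Nothing in 2.1–3.2 uses uniqueness of $E^r$. For completeness we recall why the choice of versions is immaterial. Suppose that $g$ and $g'$ both satisfy (i) and (1).

If both lie in $\mathfrak N(Z,\mathcal G)$, the reason is elementary. For a nonempty closed $F$, Lemma 2 gives a $\mathcal G$-measurable minimizer $\alpha$ of $g$ on $F$. Then $g'[F]\le g'(\alpha)=g(\alpha)=g[F]$ a.s. By symmetry and (4), $g$ and $g'$ are indistinguishable.

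Uniqueness among all jointly measurable versions, which [4] presupposes in defining $E^r$, follows from the classical section theorem [2, III.44–45]. That theorem says that for $\Gamma\in\mathcal B_Z\otimes\mathcal G$ there is a $\mathcal G$-measurable $\alpha$ with $(\alpha(\omega),\omega)\in\Gamma$ for almost all $\omega$ in the projection of $\Gamma$. Take $\Gamma=\{g\ne g'\}$. Since $g(\alpha)=g'(\alpha)$ a.s., the projection is contained in a null set.

By backward induction, any solution of (2) is therefore indistinguishable from the one in (9). Condition (3) is unaffected by such a change, so Theorems 1 and 2 hold for every choice of the Bellman functions.
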